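\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\e}{\varepsilon}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\fin}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.} }

\title{Homogenization of Minimax Impulse Control Problems:\\
Smooth Data Attain the Rate $\e^{1/3}$ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite horizon minimax impulse control problem in a medium of
period $\e$. The impulse cost need not have a fixed part. We assume that it is
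at least $\ell$ times the length of the jump, that any two points of a period
cell can be joined at cost $O(\e)$, and that the terminal cost has Lipschitz
constant less than $\ell$. We prove that the value function converges at the
rate $\e^{1/3}$ to the viscosity solution of an effective equation. In
dimension at least $8$, for every such impulse cost, this rate is attained with
$C^\infty$ dynamics, running cost and terminal cost. In dimension at least $6$,
the same construction gives a $C^\infty$ coercive periodic Hamiltonian and a
$C^\infty$ compactly supported initial datum whose homogenization error has
exact order $\e^{1/3}$. In these dimensions, smoothness of the data therefore
does not improve the estimate of Capuzzo-Dolcetta and Ishii.
\end{abstract}

\noindent\textbf{Keywords}: Impulse control; Differential games; Periodic
homogenization; Nonconvex Hamilton--Jacobi equation; Viscosity solution; Rate
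of convergence

\section{Introduction}

This paper concerns the minimax impulse control problem in finite horizon when
its coefficients oscillate periodically on a small scale $\e$.

In this game one player steers the state by a continuous control and maximizes
the pay-off. The other can only make the state jump, pays for each jump, and
minimizes. The leading example is the robust hedging of an option under
transaction costs \cite{Be,BET}. Deterministic impulse control was treated by
viscosity methods in \cite{Ba}, and the game in \cite{Y,EBB,E1}. These works
assume a fixed cost, that is, a positive lower bound on the price of an
impulse. Our starting point is the paper of El Asri \cite{E2}, where the jumps
depend on the state and their cost is merely positive. In that generality the
Isaacs quasi-variational inequality need not determine the value. Indeed, if
arbitrarily small jumps have arbitrarily small cost, the intervention operator
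$\mathcal N$ satisfies $\mathcal N[u]\le u$ for every continuous $u$, and every
continuous subsolution is a solution. We therefore use the model of \cite{E2}
but none of its results, and we work directly with the game.

The corresponding problem for continuous controls is the homogenization of
\begin{equation}\label{HJ}
\partial_tu^\e+H(x/\e,Du^\e)=0\quad\mbox{in }(0,\infty)\times\R^d,
\qquad u^\e(0,\cdot)=u_0,
\end{equation}
where $H(y,p)$ is periodic in $y$ and coercive in $p$. Lions, Papanicolaou and
Varadhan \cite{LPV} proved that $u^\e$ converges to the solution $u$ of an
effective equation. Capuzzo-Dolcetta and Ishii \cite{CI} obtained the rate
$O(\e^{1/3})$ for locally Lipschitz $H$; see \cite[Chapter 4]{Tr} for the
Cauchy problem. For convex $H$ the optimal rate is $O(\e)$, by Tran and Yu
\cite{TY} after Mitake, Tran and Yu \cite{MTY}. Convex obstacle problems are
treated in \cite{SY}. Cooperman \cite{Co} gave nonconvex examples with an error
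of order at least $\e^{1/2}$. According to \cite[Remark 4.4]{LWZ}, this order
has recently been shown to be optimal in dimension one.

Our purpose is to find the rate for minimax impulse control, and to decide
whether it improves when the data are smooth or when the fixed cost is absent.
Under the assumptions of Section 2.2 we prove that the value function $v^\e$
with horizon $T$ satisfies
\begin{equation}\label{main}
|v^\e(T,x)-v(T,x)|\le K\e^{1/3}T^{2/3},
\end{equation}
where $v$ solves an effective Hamilton--Jacobi equation (Theorem \ref{th1}).
Our main results are the two matching lower bounds.
\begin{itemize}
\item In dimension $m\ge8$, and for every jump map and impulse cost allowed by
the assumptions, \eqref{main} is attained with $C^\infty$ dynamics, running cost
and terminal cost (Theorem \ref{th2}). Purely proportional costs are included.
\item In dimension $d\ge6$ there are a coercive periodic $H\in C^\infty$ and
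$u_0\in C_c^\infty$ such that $u^\e(2,0)-u(2,0)\ge c\,\e^{1/3}$ for all small
$\e$ (Theorem \ref{th3}).
\end{itemize}

The difficulty lies in the smoothness. The lower bound needs oscillations in
$p$ of amplitude $\delta$ and wavelength $\delta$, over an interval of fixed
length, for arbitrarily small $\delta$. These can be written directly into a
Hamiltonian that is only Lipschitz, and we claim no priority in that class. A
smooth Hamiltonian has no such oscillations, so its dynamics must create them.

The idea comes from hedging. Heuristically, a hedger who pays a fee $\e$ for
each revision of the position, and revises at intervals $h$, loses about
$\e/h+\sqrt h$. The best $h$ gives $\e^{1/3}$. We build a medium that turns a
proportional cost into such a fee. For a position $p$ and a large integer $N$,
a smooth flow computes $N^2p$ modulo $1$ and compares it with a further
coordinate $\theta$. Changing the position by $1/(2N^2)$ then calls for moving
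$\theta$ by half a period, which costs a multiple of $\e$. A gradient
estimate, Lemma \ref{int}, prevents the hedger from corrupting the computation
cheaply by small jumps.

Several ingredients have precedents. The balance between fees and hedging
error is studied by Bank and Dolinsky \cite{BD}. A quadratic potential is used
against a player with few switches by Chen, Yu, Lawrence and Karbasi
\cite{CYLK}. The discontinuous dependence of correctors on $p$ is identified in
\cite{MTY} as the obstacle to improving \cite{CI}. Clocks and rounding
functions are classical tools for computing with differential equations
\cite{Br}. The proof of \eqref{main} adapts the error estimates for monotone
schemes in \cite{CL,So}.

The plan is as follows. Section 2 contains the model, the assumptions and a
locality estimate. In Section 3 we prove the dynamic programming principle and
construct the effective Hamiltonian. Section 4 identifies the limit and proves
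\eqref{main}. In Section 5 we construct the flow and prove the lower bounds.

\section{Formulation of the problem and preliminary results}

\subsection{Setting of the problem}

Fix $\e>0$, a horizon $T\ge0$ and an initial state $x\in\R^m$. The maximizer
chooses a measurable control $\tau:[0,T]\to\mathcal K$. The minimizer chooses a
finite, possibly empty, sequence of impulses $(t_k,\xi_k)$ with
$0\le t_1\le t_2\le\dots\le T$ and $\xi_k\in E$. Impulses at the same time are
executed in their order. If $y_k$ is the state just before the $k$-th impulse,
the dynamics are
\begin{equation}\label{dyn}
\left\{\begin{array}{ll}
\dot y(t)=f(y(t)/\e,\tau(t))&\mbox{between impulses},\\[2pt]
y_k\longmapsto y_k+\e\,g(y_k/\e,\xi_k)&\mbox{at the $k$-th impulse}.
\end{array}\right.
\end{equation}
We write $y(t)$ for the state after all the impulses with $t_k\le t$. The
pay-off is
\[
J=\int_0^T\psi(y(t)/\e,\tau(t))\,dt+\sum_k\e\,C(y_k/\e,\xi_k)+G(y(T)).
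\]

\begin{defi}
A strategy $\varphi$ assigns a finite sequence of impulses to each control
$\tau$ and is non-anticipative: if two controls agree almost everywhere on
$[0,t]$, their sequences have the same impulses with $t_k\le t$.
\end{defi}

The value function, written in terms of the time to go, is
\[
v^\e(T,x)=\inf_\varphi\sup_\tau J .
\]
For $\e=1$ and an arbitrary terminal cost $\phi:\R^m\to\R$, we denote it by
$S_T\phi(x)$. The operator $S_T$ preserves order and commutes with the addition
of constants. A change of scale gives
\begin{equation}\label{scale}
v^\e(T,x)=\e\,(S_{T/\e}G_\e)(x/\e),\qquad G_\e(y)=\e^{-1}G(\e y).
\end{equation}

\subsection{Assumptions}

The set $\mathcal K$ is a nonempty compact subset of a Euclidean space, and $E$
is any set. Periodic means $\Z^m$-periodic in the state variable.

\medskip
(1) The functions $f:\R^m\times\mathcal K\to\R^m$ and
$\psi:\R^m\times\mathcal K\to\R$ are continuous and periodic, and $f$ is
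Lipschitz in the state, uniformly in $\tau$.

(2) The functions $g:\R^m\times E\to\R^m$ and $C:\R^m\times E\to\R$ are
periodic, and there is $\ell>0$ such that $C(y,\xi)\ge\ell\,|g(y,\xi)|$ for all
$y$ and $\xi$.

(3) There is $\Lambda>0$ such that, for $\e=1$, any $y$ can be moved to any
$y'$ with $|y-y'|\le\sqrt m$ by finitely many simultaneous impulses of total
cost at most $\Lambda$.

(4) The function $G$ is $L$-Lipschitz for some $L<\ell$.

\medskip
No continuity of $g$ or $C$ is required. For $g(y,\xi)=\xi\in\R^m$,
assumptions (2) and (3) hold for the proportional cost $\ell|\xi|$, the affine
cost $1+\ell|\xi|$ and the cost $|\xi|^{1/2}+\ell|\xi|$.

\subsection{Preliminary results}

Let $M\ge1$ bound $|f|$ and $|\psi|$, and put $M_1=(1+\ell)M$.

\begin{lem}\label{loc}
Let $\phi$ and $\tilde\phi$ be $L'$-Lipschitz with $L'<\ell$, and let
$R=M+2M_1/(\ell-L')$. Then
\[
|S_T\phi-\phi|\le M_1T,\qquad
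|S_T\phi(x)-S_T\tilde\phi(x)|\le\sup_{|y-x|\le RT}|\phi(y)-\tilde\phi(y)|.
\]
\end{lem}

\pf Let $\Delta$ be the total length of the jumps in a play. Then
$|y(T)-x|\le MT+\Delta$, and by (2) the pay-off with terminal cost $\phi$
satisfies
\[
J\ge\phi(x)-M_1T+(\ell-L')\Delta .
\]
Without impulses, $J\le\phi(x)+M_1T$. This gives the first estimate. It also
shows that the infimum can be restricted to the strategies all of whose plays
satisfy $\Delta\le2M_1T/(\ell-L')$. This class does not depend on $\phi$, and
its plays end within distance $RT$ of $x$. The second estimate follows. \fin

\section{The value function}

\subsection{Dynamic programming principle}

The usual argument \cite{ES,EBB} needs neither a fixed cost nor the continuity
of the value. We recall it.

\begin{pro}\label{dpp}
If $\phi$ has Lipschitz constant less than $\ell$, then
$S_{T+T'}\phi=S_T(S_{T'}\phi)$ for all $T,T'\ge0$.
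\end{pro}

\pf Both sides are finite by Lemma \ref{loc}. Let $\delta>0$. On $[0,T]$ use a
$\delta$-optimal strategy for the terminal cost $S_{T'}\phi$. From $y(T)$
continue with a $\delta$-optimal strategy for $\phi$, chosen in advance for each
state. The impulses that the second strategy makes at its initial time do not
depend on the later control. Hence the concatenation is a strategy, and
$S_{T+T'}\phi\le S_T(S_{T'}\phi)+2\delta$.

Conversely, let $\varphi$ be a strategy on $[0,T+T']$. Its impulses with
$t_k\le T$ form a strategy on $[0,T]$. Once $\tau$ is fixed on $[0,T]$, its
later impulses form a strategy starting from $y(T)$. Taking the supremum first
over the second part of $\tau$ and then over the first part, we get
$\sup_\tau J\ge S_T(S_{T'}\phi)(x)$. \fin

\subsection{The effective Hamiltonian}

Write $e_p(y)=p\cdot y$ and $\Lambda_1=\Lambda+\ell\sqrt m$.

\begin{pro}\label{eff}
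For each $|p|<\ell$ there is a unique number $\overline F(p)$ such that
\begin{equation}\label{cell}
|S_Te_p-e_p-T\,\overline F(p)|\le\Lambda_1\qquad\mbox{for all }T\ge0.
\end{equation}
Moreover $|\overline F|\le M_1$, and $\overline F$ is $R$-Lipschitz on
$\{|p|\le L'\}$, with $L'$ and $R$ as in Lemma \ref{loc}.
\end{pro}

\pf The function $S_Te_p-e_p$ is periodic and bounded by $M_1T$. Let $a^+(T)$
be its supremum and $a^-(T)$ its infimum. By (3),
$S_Te_p(y)\le\Lambda+S_Te_p(y')$ for $y,y'\in[0,1]^m$. Hence
$a^+-a^-\le\Lambda_1$. By Proposition \ref{dpp}, $a^+$ is subadditive and $a^-$
is superadditive. Fekete's lemma shows that $a^\pm(T)/T$ have a common limit
$\overline F(p)$ as $T\to\infty$, and that
$a^-(T)\le T\overline F(p)\le a^+(T)$. This gives \eqref{cell}. The last
assertions follow from Lemma \ref{loc} at $x=0$, on dividing by $T$ and letting
$T\to\infty$. \fin

\section{Viscosity characterization of the limit}

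Put $L'=(L+\ell)/2$. Extend $\overline F$ from the ball $\{|p|\le L'\}$ to
$\R^m$ by composing it with the projection onto that ball. The problem
\begin{equation}\label{limit}
\partial_Tv=\overline F(Dv)\quad\mbox{in }(0,\infty)\times\R^m,\qquad
v(0,\cdot)=G
\end{equation}
has a unique Lipschitz viscosity solution, and comparison holds between
Lipschitz subsolutions and supersolutions (see \cite[Chapter 1]{Tr}). The
solution is $M_1$-Lipschitz in $T$ and $L$-Lipschitz in $x$. In particular it
does not depend on the extension.

\begin{theo}\label{th1}
Assume {\rm(1)--(4)}. There is a constant $K$, depending only on
$m,M,\ell,L,\Lambda$, such that
\[
|v^\e(T,x)-v(T,x)|\le K\e^{1/3}T^{2/3}
\qquad\mbox{for all }\e>0,\ T\ge0,\ x\in\R^m .
\]
\end{theo}

\pf The change of scale \eqref{scale} preserves $L$ and the equation in
\eqref{limit}, so we may take $\e=1$. For $T\le1$ the difference is at most
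$2M_1T$. Let $T\ge1$ and set
\[
a=T^{2/3},\qquad n=\lceil T^{2/3}\rceil,\qquad h=T/n,\qquad
\omega(x)=L'\sqrt{a^2+|x|^2}.
\]
Note that $h^2\le a$, $|D\omega|\le L'$ and $0\le D^2\omega\le(\ell/a)I$.

\step1 Let $\phi=\pm\omega(\cdot-y)+\mbox{constant}$. On the ball of radius
$Rh$ about $x$, the function $\phi$ differs from its tangent affine function at
$x$ by at most $\ell R^2h^2/(2a)\le\ell R^2$. Lemma \ref{loc} and \eqref{cell}
give
\begin{equation}\label{cons}
|S_h\phi(x)-\phi(x)-h\overline F(D\phi(x))|\le\Lambda_2:=\Lambda_1+\ell R^2 .
\end{equation}

\step2 For $t\ge0$ define
\begin{align*}
v^+(t,x)&=\min_{r\ge0,\;y}\Big\{v(r,y)+\omega(x-y)+\frac{(t-r)^2}{2a}\Big\},\\
v^-(t,x)&=\max_{r\ge0,\;y}\Big\{v(r,y)-\omega(x-y)-\frac{(t-r)^2}{2a}\Big\}.
\end{align*}
The Lipschitz bounds on $v$ and the inequality $L<L'$ show that the extrema are
attained and that
\begin{equation}\label{conv}
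|v^\pm-v|\le(\ell+M_1^2)a .
\end{equation}
Let $t\ge M_1a+h$, and let $(r,y)$ be a minimizer for $v^+(t,x)$. Since
$t/a>M_1$, we have $r>0$. As $v$ is a supersolution,
\[
\frac{t-r}{a}\ge\overline F(D\omega(x-y)).
\]
The function $\phi=v(r,y)+\omega(\cdot-y)+(t-h-r)^2/(2a)$ lies above
$v^+(t-h,\cdot)$, and
\[
\phi(x)=v^+(t,x)-h\,\frac{t-r}{a}+\frac{h^2}{2a}.
\]
By \eqref{cons},
\begin{equation}\label{up}
S_h[v^+(t-h,\cdot)](x)\le S_h\phi(x)\le v^+(t,x)+\Lambda_2+1 .
\end{equation}
At a maximizer for $v^-(t,x)$ we again have $r>0$, and the subsolution property
gives $(r-t)/a\le\overline F(-D\omega(x-y))$. The same computation with
$\phi=v(r,y)-\omega(\cdot-y)-(t-h-r)^2/(2a)$ yields
\begin{equation}\label{down}
S_h[v^-(t-h,\cdot)](x)\ge v^-(t,x)-\Lambda_2-1 .
\end{equation}

\step3 Put $t_0=M_1a$. By \eqref{conv}, both $|v^\pm(t_0,\cdot)-G|$ and
$|v^\pm(t_0+T,\cdot)-v(T,\cdot)|$ are at most $(\ell+2M_1^2)a$. Apply
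\eqref{up} and \eqref{down} at the times $t_0+h,\dots,t_0+nh$, and use
Proposition \ref{dpp}. We obtain
\[
|S_TG-v(T,\cdot)|\le2(\ell+2M_1^2)a+n(\Lambda_2+1)\le KT^{2/3}.
\]
The theorem follows. \fin

\section{Optimality of the rate for smooth data}

Let $\T=\R/\Z$, and let $\|w\|$ be the distance from $w$ to $0$ in $\T$. We
identify functions on a torus with periodic functions. Smooth means $C^\infty$.

\subsection{A smooth flow}

Choose smooth functions $A,B:\T\to[0,1]$ and disjoint closed arcs
$J_1,J_2,J_3\subset\T$ of positive length such that
\begin{equation}\label{AB}
\begin{array}{c}
A=0\ \mbox{ on the open set }\{0<B<1\},\\[3pt]
(A,B)=(0,0)\mbox{ on }J_1,\qquad (A,B)=(1,0)\mbox{ on }J_2,\qquad
(A,B)=(1,1)\mbox{ on }J_3 .
\end{array}
\end{equation}
For instance, let $(A,B)$ run along the polygonal loop
\[
(0,0)\to(1,0)\to(0,0)\to(0,1)\to(1,1)\to(0,1)\to(0,0),
\]
pausing at every vertex. Since $B'=0$ wherever $B\in\{0,1\}$, we have
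$AB'\equiv0$. Choose also smooth real functions on $\T$ as follows:
\begin{itemize}
\item $\sigma(z)=z$ for $z\in[-2/5,2/5]$;
\item $\rho\ge0$, $\rho(w)=0$ for $\|w\|\le1/5$, and $\int_0^1\rho=1$;
\item $\kappa\ge0$, and $\kappa(z)=0$ if and only if $\|z\|\le1/3$;
\item for $i=1,2,3$, $\nu_i\ge0$ is supported in $J_i$ and equals $1$ on an arc
$I_i\subset J_i$ of positive length.
\end{itemize}
For $\zeta=(s,w,z,\theta)\in\T^4$ and $P=(P_1,P_2)\in\R^2$ define
\begin{align}
b(\zeta,P)&=\Big(\frac{P_2}{6},\ \ A'(s)\sigma(z)+B'(s),\ \
P_1B'(s)\rho(w),\ \ 0\Big),\label{b}\\
V(\zeta)&=\big(\nu_1(s)+\nu_2(s)\big)\big[\sin^2\pi w+\kappa(z)\big]
+\nu_3(s)\big[\sin^2\pi(w-\theta)+\kappa(z)\big].\label{V}
\end{align}
The field $b$ is smooth and affine in $P$, and $V\ge0$ is smooth. The variable
$s$ is a clock, and $V$ charges a penalty if a check fails when the clock passes
through one of the three arcs.

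Let $P\in[-1,1]^2$ with $P_2\ne0$, and put $N=6/P_2$, so that $|N|\ge6$. Define
two smooth maps from $\T^4$ to $\T$ by
\begin{equation}\label{WZ}
W=w-N\big(A(s)\sigma(z)+B(s)\big),\qquad
Z=z-P_1\int_0^{NB(s)}\rho(W+r)\,dr .
\end{equation}
By \eqref{AB}, the following identities hold in $\T$:
\begin{equation}\label{table}
\begin{array}{lll}
s\in J_1:\quad& w=W,& z=Z;\\[2pt]
s\in J_2:& w=W+N\sigma(Z),& z=Z;\\[2pt]
s\in J_3:& w=W+N\sigma(z)+N,\quad& z=Z+P_1\int_0^N\rho(W+r)\,dr .
\end{array}
\end{equation}

\begin{lem}\label{int}
The maps $W$ and $Z$ are constant along the solutions of
$\dot\zeta=b(\zeta,P)$. There is a constant $K$, independent of $P$, such that
$|DW|\le K|N|$ on $\T^4$. If $N$ is an integer, then also
\begin{equation}\label{DZ}
|DZ|\le K\qquad\mbox{on }\{\|W\|\le1/5\}.
\end{equation}
\end{lem}

\pf Since $\dot s=1/N$, we have
\[
\dot W=-NA\sigma'(z)\dot z=-NP_1AB'\sigma'(z)\rho(w)=0.
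\]
It follows that $\dot Z=P_1B'\,[\rho(w)-\rho(W+NB)]$. This vanishes, because
$B'\ne0$ implies $A=0$ and hence $W+NB=w$. The bound on $DW$ is immediate from
\eqref{WZ}. Next,
\[
DZ=Dz-P_1\,\rho(W+NB)\,D(W+NB)+P_1\,\rho(W)\,DW .
\]
Let $N$ be an integer and $\|W\|\le1/5$. Then $\rho(W)=0$. If
$B(s)\in\{0,1\}$, then $\rho(W+NB)=0$ too. Otherwise $A$ vanishes near $s$, so
that $D(W+NB)=Dw$. In both cases $|DZ|\le1+\max\rho$. \fin

The next proposition shows that the penalty can always be avoided with a
suitable $\theta$. It also gives a lower bound, by means of a uniformly
Lipschitz function, when $\theta$ is far from $N^2P_1$.

\begin{pro}\label{flow}
{\rm(i)} For every $P\in[-1,1]^2$ there is a solution of
$\dot\zeta=b(\zeta,P)$ along which $V=0$ at all times.

{\rm(ii)} There are constants $K_0\ge1$ and $N_0\ge6$ with the following
property. Let $N\ge N_0$ be an integer and let $P=(P_1,6/N)$ with $|P_1|\le1$.
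Then there is $\chi\in C^\infty(\T^4)$ such that $|\chi|\le K_0/N$,
$|D\chi|\le K_0$ and
\begin{equation}\label{lyap}
b(\zeta,P)\cdot D\chi(\zeta)+V(\zeta)\ge N^{-2}
\qquad\mbox{whenever }\|\theta-N^2P_1\|\ge1/5 .
\end{equation}
\end{pro}

\pf (i) If $P_2=0$, start with $s$ outside $J_1\cup J_2\cup J_3$. Otherwise let
$N=6/P_2$, and let $\beta\in[-1/2,1/2]$ be congruent to $P_1\int_0^N\rho$
modulo $1$. The real numbers $r$ with $|r|\le1/3$ and $|r+\beta|\le1/3$ form a
closed interval of length at least $1/6$. As $|N|\ge6$, it contains a point
$r=k/N$ with $k\in\Z$. Start from
\[
s\in J_1,\qquad w=0,\qquad z=r,\qquad \theta=N(r+\beta)+N .
\]
Along this solution $W=0$ and $Z=r$. By \eqref{table}, $(w,z)=(0,r)$ whenever
$s\in J_1\cup J_2$, and $(w,z)=(\theta,r+\beta)$ whenever $s\in J_3$. Hence
$V=0$ throughout.

\medskip
(ii) The proof has three steps. All constants are independent of $N$ and $P_1$.

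\step1 Fix smooth functions $q_1,q_2:\T\to[0,1]$. Let $q_1(w)=1$ for
$\|w\|\le1/20$ and $q_1(w)=0$ for $\|w\|\ge1/10$. Let $q_2(z)=1$ for
$\|z\|\le3/8$ and $q_2(z)=0$ for $\|z\|\ge2/5$. Put
\[
\mu_1=1-q_1(W),\qquad
\mu_3=q_1(W)\,q_2(Z)\,q_1\big(W+N\sigma(Z)\big),\qquad
\mu_2=1-\mu_1-\mu_3 .
\]
These functions are smooth and nonnegative, and their sum is $1$. By Lemma
\ref{int} they satisfy $b\cdot D\mu_i=0$. Since $\mu_3$ is supported in
$\{\|W\|\le1/10\}$, the same lemma gives
\begin{equation}\label{Dmu}
|D\mu_i|\le KN .
\end{equation}

\step2 Let $c_0>0$ be the smaller of $\sin^2(\pi/20)$ and
$\min\{\kappa(z):\|z\|\ge3/8\}$. Assume $\|\theta-N^2P_1\|\ge1/5$. We claim
that, for each $i$,
\begin{equation}\label{check}
s\in I_i\ \mbox{ and }\ \mu_i(\zeta)>0\quad\Longrightarrow\quad V(\zeta)\ge c_0 .
\end{equation}
We use \eqref{table}. For $i=1$ we get $\|w\|>1/20$. For $i=2$ we get
$q_2(z)q_1(w)<1$, so $\|z\|>3/8$ or $\|w\|>1/20$. In both cases $V\ge c_0$.

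Let $i=3$. If $\|z\|>2/5$, then $V\ge c_0$, so suppose $\|z\|\le2/5$. Since
$\mu_3>0$, we also have $\|Z\|\le2/5$ and $\|W+N\sigma(Z)\|\le1/10$. As $N$ is
an integer, $z=Z+NP_1$, and in $\T$
\[
N\sigma(z)=Nz=NZ+N^2P_1=N\sigma(Z)+N^2P_1 .
\]
Thus $w=W+N\sigma(Z)+N^2P_1$. Hence $\|w-N^2P_1\|\le1/10$ and
$\|w-\theta\|\ge1/10$. This proves \eqref{check}.

\step3 Fix smooth functions $k_i:\T\to\R$ with $k_i'=1$ outside $I_i$, and set
\[
\chi=\frac1N\sum_{i=1}^3\mu_i\,k_i(s).
\]
The bounds on $\chi$ and $D\chi$ follow from $0\le\mu_i\le1$ and \eqref{Dmu}.
Moreover
\[
b\cdot D\chi=N^{-2}\sum_{i=1}^3\mu_i\,k_i'(s).
\]
This equals $N^{-2}$ unless $s\in I_i$ and $\mu_i>0$ for some $i$. In that case
\eqref{check} gives $b\cdot D\chi+V\ge c_0-KN^{-2}$, which is at least $N^{-2}$
if $N_0$ is large. \fin

\subsection{A lower barrier}

For $X\in\R^2$ let $\Gamma(X)=|X_1|+|X_2|$.

\begin{pro}\label{bar}
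There are $c_*,T_*>0$ such that, for every $T\ge T_*$, there is a finite family
$\mathcal F$ of functions
\[
\phi(t,X,\zeta)=\lambda t+P\cdot X+\Phi(\zeta),\qquad
\lambda\in\R,\quad\Phi\in C^\infty(\T^4),
\]
with the following properties, where $U=\max_{\phi\in\mathcal F}\phi$.

{\rm(a)} For each $\phi\in\mathcal F$ we have
$P\in[-\frac12,\frac12]^2\cup\{-1,1\}^2$, $|D\Phi|\le1$, and
\[
|(b(\zeta,P')-b(\zeta,P))\cdot D\Phi(\zeta)|\le|P'-P|
\qquad\mbox{for all }P'\in\R^2,\ \zeta\in\T^4.
\]

{\rm(b)} $U(0,X,\zeta)=\Gamma(X)$ and $U(T,0,\zeta)\ge c_*T^{2/3}$.

{\rm(c)} If $0\le t\le T$ and $\phi(t,X,\zeta)=U(t,X,\zeta)$, then
$\lambda\le b(\zeta,P)\cdot D\Phi(\zeta)+V(\zeta)$.
\end{pro}

\pf Let $K_b\ge1$ be a Lipschitz constant of $b$ with respect to $P$. Put
$\eta=1/(K_b(K_0+2\pi))$ and $N=\lceil(2T)^{1/6}\rceil$. We take $T_*$ so large
that $N\ge\max(N_0,20K_0)$. For each integer $j$ with $|j|\le N^2$, let
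\[
P^j=\Big(\frac{j}{2N^2},\frac6N\Big),
\]
and let $\chi_j$ be given by Proposition \ref{flow}(ii) for $P^j$. Thus
$|\chi_j|\le1/20$. The family $\mathcal F$ consists of the four functions
$\pm X_1\pm X_2$, whose maximum is $\Gamma$, and of the functions
\[
\phi_j=P^j\cdot X+\eta\Big[\frac{t}{N^2}-\frac{j^2}{2}+\chi_j(\zeta)
-\cos2\pi\Big(\theta-\frac j2\Big)-2\Big],\qquad|j|\le N^2 .
\]
Property (a) follows from the choice of $\eta$.

We have $P^j\cdot X\le\Gamma(X)$, and at $t=0$ the bracket is negative. Hence
$U=\Gamma$ at $t=0$. Also
$U(T,0,\zeta)\ge\phi_0(T,0,\zeta)\ge\eta(TN^{-2}-4)$. For large $T$ we have
$N\le2T^{1/6}$, so (b) holds with $c_*=\eta/8$ after increasing $T_*$.

For the four linear functions, (c) says that $V\ge0$. If $|j|=N^2$ and
$t\le T\le N^6/2$, the bracket is negative, so $\phi_j<U$. It remains to
consider a point where $\phi_j=U$ with $|j|<N^2$. The cosine changes sign when
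$j$ is replaced by $j\pm1$. Therefore
\[
0\ge\frac{\phi_{j+1}+\phi_{j-1}}2-\phi_j
\ge\eta\Big[2\cos2\pi\Big(\theta-\frac j2\Big)-\frac12-\frac1{10}\Big].
\]
Thus $\cos2\pi(\theta-j/2)\le3/10<\cos(2\pi/5)$, and so $\|\theta-j/2\|>1/5$.
Since $N^2P^j_1=j/2$, inequality \eqref{lyap} applies. The field $b$ has no
$\theta$ component, $\eta\le1$ and $V\ge0$. Hence
\[
b(\zeta,P^j)\cdot D_\zeta\phi_j+V\ge\eta\,\big(b(\zeta,P^j)\cdot D\chi_j+V\big)
\ge\eta N^{-2}=\partial_t\phi_j ,
\]
which is (c). \fin

\subsection{The lower bound for the game}

Fix a smooth, even, $2$-Lipschitz function $\gamma$ such that
\[
0\le\gamma(r)\le|r|\ \mbox{ on }\R,\qquad\gamma(r)=|r|\ \mbox{ for }|r|\ge1 .
\]
One can take $\gamma(r)=|r|-\gamma_0(|r|)$, where $\gamma_0\ge0$ is smooth and
$1$-Lipschitz on $[0,\infty)$, equals $r$ near $0$, and vanishes on
$[1,\infty)$.

\begin{theo}\label{th2}
Let $m\ge8$, and let $g$ and $C$ satisfy {\rm(2)} and {\rm(3)}. There are
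$C^\infty$ functions $f,\psi,G$, which depend only on $m$ and $\ell$ and satisfy
{\rm(1)} and {\rm(4)} with $\mathcal K=[-1,1]^2$, and constants $c,K,\e_0>0$,
such that
\[
c\,\e^{1/3}T^{2/3}\le v^\e(T,0)-v(T,0)\le K\e^{1/3}T^{2/3}
\qquad\mbox{for all }T\ge2,\ 0<\e\le\e_0 .
\]
\end{theo}

\pf Multiplying $C$, $\psi$ and $G$ by a positive constant multiplies the value
by that constant, so we may assume $\ell=3$. Write the first eight coordinates
of the state as $(X,\alpha,\zeta)\in\R^2\times\R^2\times\R^4$. Any further
coordinates have zero velocity and do not enter $\psi$ or $G$. Put
$\Pi(\alpha)=(\sin2\pi\alpha_1,\sin2\pi\alpha_2)$ and
\begin{equation}\label{data}
f=\big(\tau,\ 0,\ b(\zeta,\Pi(\alpha))\big),\qquad
\psi=V(\zeta)-\tau\cdot\Pi(\alpha),\qquad G=\gamma(X_1)+\gamma(X_2).
\end{equation}
Assumptions (1) and (4) hold with $L=2\sqrt2$. In financial terms, $X$ is a
pair of prices and $\Pi(\alpha)$ is the position of the hedger. The upper bound
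is Theorem \ref{th1}. We prove the lower bound in four steps.

\step1 We show that $v\le\Gamma$. Let $P\in[-1,1]^2$ and $p=(P,0)\in\R^m$. Take
$\e=1$. Start from a state $y$ with $X=0$, with $\Pi(\alpha)=P$, and with
$\zeta$ on the solution given by Proposition \ref{flow}(i). If no impulse is
made, the pay-off with terminal cost $e_p$ is
\[
-\int_0^T\tau\cdot P\,dt+P\cdot X(T)=0
\]
for every control $\tau$. So $S_Te_p(y)\le0$ for all $T$, and \eqref{cell} gives
$\overline F(p)\le0$. Every subgradient of $\Gamma$ has the form $(P,0)$ with
$P\in[-1,1]^2$. Hence $\Gamma$ is a stationary supersolution of \eqref{limit}.
Since $G\le\Gamma$, comparison gives $v\le\Gamma$.

\step2 We show that $v^\e(1,\cdot)\ge\Gamma$. Let the maximizer use a constant
control $\tau\in\{-1,1\}^2$ with $\tau_iX_i=|X_i|$, where $X$ is the initial
value. The integral of $\psi$ is at least $-2$. If the jumps have total length
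$\Delta$, they cost at least $3\Delta$, and the terminal cost is at least
\[
\gamma(X_1+\tau_1)+\gamma(X_2+\tau_2)-L\Delta=\Gamma(X)+2-L\Delta .
\]
The pay-off is therefore at least $\Gamma(X)$.

\step3 We show that $S_T\Gamma(0)\ge c_*T^{2/3}$ for $T\ge T_*$. Take
$\mathcal F$ and $U$ from Proposition \ref{bar}, regarded as functions of $t$
and of the full state. By (a) they are $2$-Lipschitz in the state. Fix a
strategy $\varphi$ and a positive integer $n$, and put $h=T/n$ and $r_i=ih$.

We construct a control step by step. Suppose that it is defined on $[0,r_i]$.
By non-anticipativity, $y(r_i)$ is then determined. Choose $\phi\in\mathcal F$
with $\phi=U$ at $(T-r_i,y(r_i))$, and let $\lambda,P,\Phi$ be its
coefficients. On $(r_i,r_{i+1}]$ play a constant $\tau\in\{-1,1\}^2$ that
maximizes $\tau\cdot(P-\Pi(\alpha(r_i)))$. The maximum is at least
$|P-\Pi(\alpha(r_i))|$. Between impulses,
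\[
\frac{d}{dr}\,\phi(T-r,y(r))+\psi(y(r),\tau)=Q(y(r)),
\]
where
\[
Q(y)=-\lambda+\tau\cdot(P-\Pi(\alpha))+b(\zeta,\Pi(\alpha))\cdot D\Phi(\zeta)
+V(\zeta).
\]
By (a) and (c), $Q(y(r_i))\ge0$. There are finitely many possible functions
$Q$. They are smooth and periodic, so they have a common Lipschitz constant
$K_1$, independent of $n$.

Let $\Delta_i$ be the total length of the jumps made in $(r_i,r_{i+1}]$. On
this interval $Q(y(r))\ge-K_1(Mh+\Delta_i)$. The jumps cost at least
$3\Delta_i$ and lower $\phi$ by at most $2\Delta_i$. Let $\mathcal C_i$ be the
sum of the running and impulse costs on the interval. Since $U\ge\phi$, with
equality at time $r_i$,
\begin{align*}
\mathcal C_i+U(T-r_{i+1},y(r_{i+1}))-U(T-r_i,y(r_i))
&\ge\Delta_i-K_1h(Mh+\Delta_i)\\
&\ge-K_1Mh^2
\end{align*}
as soon as $K_1h\le1$. The impulses at time $0$ cost at least as much as they
lower $U$. Summing over $i$ and using (b), we find
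$J\ge c_*T^{2/3}-K_1MTh$. Let $n\to\infty$, and then take the infimum over
$\varphi$.

\step4 Since $\Gamma$ is positively homogeneous, Step 2 and \eqref{scale} give
$S_{1/\e}G_\e\ge\Gamma$. Let $T\ge2$ and $\e\le1/T_*$. By Proposition \ref{dpp}
and Step 3,
\[
v^\e(T,0)\ge\e\,S_{(T-1)/\e}\Gamma(0)\ge c_*\e^{1/3}(T-1)^{2/3}
\ge\frac{c_*}2\,\e^{1/3}T^{2/3}.
\]
As $v(T,0)\le0$ by Step 1, the theorem follows. \fin

\subsection{The lower bound for smooth Hamiltonians}

We use the following standard facts; see \cite{LPV}, \cite{CI} and
\cite[Chapters 1 and 4]{Tr}. Let $H(y,p)$ be locally Lipschitz and
$\Z^d$-periodic in $y$. Assume that it is coercive, that is,
$H(y,p)\to+\infty$ as $|p|\to\infty$, uniformly in $y$.
\begin{itemize}
\item For each $p$ there is a unique number $\overline H(p)$ for which the cell
problem $H(y,p+D\chi)=\overline H(p)$ has a periodic Lipschitz viscosity
solution. The function $\overline H$ is locally Lipschitz.
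\item Let $u_0$ be Lipschitz. Then \eqref{HJ} has a Lipschitz solution $u^\e$,
and the problem $\partial_tu+\overline H(Du)=0$, $u(0,\cdot)=u_0$, has a
Lipschitz solution $u$. Comparison holds among Lipschitz functions. Both
equations have a finite speed of propagation, bounded in terms of $H$ and the
Lipschitz constant of the data, independently of $\e$.
\item If $u_0\in C_c^\infty$, then $|u^\e-u|\le K\e^{1/3}$ on $[0,2]\times\R^d$
for $0<\e<1$, with $K$ independent of $\e$.
\end{itemize}

\begin{theo}\label{th3}
Let $d\ge6$. There are a coercive Hamiltonian $H\in C^\infty(\T^d\times\R^d)$,
an initial datum $u_0\in C_c^\infty(\R^d)$ and constants $c,K,\e_0>0$ such that
\[
c\,\e^{1/3}\le u^\e(2,0)-u(2,0)\le\sup_{[0,2]\times\R^d}|u^\e-u|\le K\e^{1/3}
\qquad\mbox{for all }0<\e\le\e_0 .
\]
\end{theo}

\pf Only the first inequality needs a proof. Write the first six coordinates of
the state as $(X,\zeta)\in\R^2\times\R^4$, and the corresponding components of
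$p$ as $(P,q)$. Choose a smooth function $\Theta:\R\to\R$ such that
\[
\Theta=0\mbox{ on }[-\tfrac12,\tfrac12],\qquad\Theta\ge0\mbox{ on }[-1,1],
\qquad\Theta(r)=1-|r|\mbox{ for }|r|\ge\tfrac34 .
\]
Choose a smooth $\Psi\ge0$ on $\R^d$ with $\Psi(p)=0$ for $|p|\le3$ and
$\Psi(p)=|p|^4$ for $|p|\ge4$. Define
\begin{equation}\label{H}
H(y,p)=-b(\zeta,P)\cdot q-V(\zeta)+\Theta(P_1)+\Theta(P_2)+\Psi(p).
\end{equation}
It is smooth and periodic. It is coercive because the terms other than $\Psi$
grow at most quadratically. In the first three steps we take
$u_0=\gamma(X_1)+\gamma(X_2)$.

\step1 We show that $u(2,0)\le0$. Let $P\in[-1,1]^2$. The Hamiltonian depends on
$y$ only through $\zeta$. We can therefore solve the cell problem at $p=(P,0)$
on $\T^4$, with a Lipschitz function $\chi(\zeta)$. Dropping nonnegative terms,
we get
\[
-b(\zeta,P)\cdot D\chi-V\le\overline H(P,0)\qquad\mbox{almost everywhere}.
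\]
Mollification at scale $\delta$ gives a smooth function $\chi_\delta$ that
satisfies this inequality everywhere, with an error $O(\delta)$. Along the
solution in Proposition \ref{flow}(i),
\[
-\frac d{dt}\chi_\delta(\zeta(t))\le\overline H(P,0)+O(\delta).
\]
Since $\chi_\delta$ is bounded, averaging over long times and letting
$\delta\to0$ gives $\overline H(P,0)\ge0$. Hence $\Gamma$ is a stationary
supersolution of the effective equation, and $u\le\Gamma$.

\step2 We show that $u^\e(1,\cdot)\ge\Gamma$. For $\tau\in\{-1,1\}^2$ consider
the concave function
\[
\underline u(t,x)=\sum_{i=1}^2\min\{\tau_iX_i,\ 2\tau_iX_i+t-1\}.
\]
Each of its supergradients has time component $\beta_1+\beta_2$, components
$P_i=(1+\beta_i)\tau_i$ with $\beta_i\in[0,1]$, and all other components zero.
At such a gradient $H=-V-\beta_1-\beta_2$. Thus $\underline u$ is a subsolution
of the equation in \eqref{HJ}. Also $\min\{r,2r-1\}\le\gamma(r)$, because
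$\gamma$ is $2$-Lipschitz and $\gamma(r)=r$ for $r\ge1$. Hence
$\underline u\le u^\e$. At $t=1$, the choice $\tau_iX_i=|X_i|$ gives the claim.

\step3 Let $\e\le1/T_*$, and take $U$ from Proposition \ref{bar} with $T=1/\e$.
Suppose that a smooth function touches $U$ from above at a point with $0<t<T$.
It has the same first derivatives there as any $\phi\in\mathcal F$ attaining the
maximum. By (a), the terms $\Theta(P_i)$ and $\Psi$ vanish at the gradient of
$\phi$. By (c), $\partial_t\phi+H(y,D\phi)\le0$ at that point. Hence
\[
(t,x)\longmapsto\e\,U\big((t-1)/\e,\ X/\e,\ \zeta/\e\big)
\]
is a Lipschitz subsolution of the equation in \eqref{HJ} for $1<t<2$. It equals
$\Gamma$ at $t=1$. By Step 2, comparison and (b),
\[
u^\e(2,0)\ge\e\,c_*\e^{-2/3}=c_*\e^{1/3}.
\]
With Step 1 this gives the lower bound for the present initial datum.

\step4 Let $\Upsilon\in C_c^\infty(\R^d)$ equal $1$ on the unit ball, and
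replace $u_0$ by $u_0(x)\Upsilon(x/r)$. Since $|u_0(x)|\le\sqrt2\,|x|$, the
Lipschitz constants of these data are bounded independently of $r$. By the
finite speed of propagation, a sufficiently large $r$ leaves $u(2,0)$ and all
the values $u^\e(2,0)$ unchanged. This completes the proof. \fin

\begin{rem}
We do not claim that the dimensions $8$ and $6$ are minimal, and we do not
determine the optimal rate for smooth data in lower dimensions. The
construction uses cut-off functions in an essential way, so it does not cover
real-analytic data.
\end{rem}

\begin{thebibliography}{99}
\small

\bibitem{BD} Bank, P. and Dolinsky, Y. (2019): Super-replication with fixed
transaction costs. {\it Ann. Appl. Probab.} (29), pp. 739--757.

\bibitem{Ba} Barles, G. (1985): Deterministic impulse control problems.
{\it SIAM J. Control Optim.} (23), pp. 419--432.

\bibitem{Be} Bernhard, P. (2005): A robust control approach to option pricing
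including transaction costs. {\it Annals of the ISDG} (7), pp. 391--416.

\bibitem{BET} Bernhard, P., El Farouq, N. and Thiery, S. (2006): An impulsive
differential game arising in finance with interesting singularities.
{\it Annals of the ISDG} (8), pp. 335--363.

\bibitem{Br} Branicky, M.S. (1995): Universal computation and other
capabilities of hybrid and continuous dynamical systems. {\it Theoret. Comput.
Sci.} (138), pp. 67--100.

\bibitem{CI} Capuzzo-Dolcetta, I. and Ishii, H. (2001): On the rate of
convergence in homogenization of Hamilton--Jacobi equations. {\it Indiana Univ.
Math. J.} (50), pp. 1113--1129.

\bibitem{CYLK} Chen, L., Yu, Q., Lawrence, H. and Karbasi, A. (2019): Minimax
regret of switching-constrained online convex optimization: no phase
transition. arXiv:1910.10873.

\bibitem{Co} Cooperman, W. (2023): Slow periodic homogenization for
Hamilton--Jacobi equations. arXiv:2302.01879.

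\bibitem{CL} Crandall, M.G. and Lions, P.-L. (1984): Two approximations of
solutions of Hamilton--Jacobi equations. {\it Math. Comp.} (43), pp. 1--19.

\bibitem{E1} El Asri, B. (2013): Deterministic minimax impulse control in
finite horizon: the viscosity solution approach. {\it ESAIM Control Optim.
Calc. Var.} (19), pp. 63--77.

\bibitem{E2} El Asri, B. (2013): Minimax impulse control problems in finite
horizon. {\it arXiv preprint}, May 2013.

\bibitem{EBB} El Farouq, N., Barles, G. and Bernhard, P. (2010): Deterministic
minimax impulse control. {\it Appl. Math. Optim.} (61), pp. 353--378.

\bibitem{ES} Evans, L.C. and Souganidis, P.E. (1984): Differential games and
representation formulas for solutions of Hamilton--Jacobi--Isaacs equations.
{\it Indiana Univ. Math. J.} (33), pp. 773--797.

\bibitem{LPV} Lions, P.-L., Papanicolaou, G. and Varadhan, S.R.S. (1987):
Homogenization of Hamilton--Jacobi equations. {\it Unpublished manuscript}.

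\bibitem{LWZ} Liu, G., Wang, Z. and Zhang, J. (2026): Convergence rate of
periodic homogenization for Hamilton--Jacobi equations with supercritical
viscosity. arXiv:2611.20638.

\bibitem{MTY} Mitake, H., Tran, H.V. and Yu, Y. (2019): Rate of convergence in
periodic homogenization of Hamilton--Jacobi equations: the convex setting.
{\it Arch. Ration. Mech. Anal.} (233), pp. 901--934.

\bibitem{SY} Sato, T. and Ye, J. (2026): Quantitative homogenization for
obstacle problems of convex Hamilton--Jacobi equations. arXiv:2608.23951.

\bibitem{So} Souganidis, P.E. (1985): Approximation schemes for viscosity
solutions of Hamilton--Jacobi equations. {\it J. Differential Equations} (59),
pp. 1--43.

\bibitem{Tr} Tran, H.V. (2021): Hamilton--Jacobi Equations: Theory and
Applications. {\it Graduate Studies in Mathematics} (213), Amer. Math. Soc.

\bibitem{TY} Tran, H.V. and Yu, Y. (2021): Optimal convergence rate for
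periodic homogenization of convex Hamilton--Jacobi equations. arXiv:2112.06896.

\bibitem{Y} Yong, J. (1994): Zero-sum differential games involving impulse
controls. {\it Appl. Math. Optim.} (29), pp. 243--261.

\end{thebibliography}
\end{document}
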